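# THE SMALLEST INFLATION FACTOR OF A CONFIDENCE BAND AROUND A STABLE LINEAR SMOOTHER

Claude

*Autonomous unpublished manuscript*

The least factor by which pointwise standard errors must be inflated to give a simultaneous band is determined to second order, for regression with Gaussian errors of known variance on a quasi-uniform design. Over all $L^2$-stable linear smoothers with integrated variance $O(K/n)$ and bias $O(K^{-p})$, the least squared factor is $2\log K-\frac{3}{2p+1}\log\log K+O(1)$. The constant spline attains this value for $p=1$. Least squares splines of order $p\ge2$ with equally spaced knots do not, but a combination of two such fits does, and it can be made continuous. A sharp lower bound on tube length shows that calibrating a continuous smoother by the tube formula cannot reach the optimum.

*Key words and phrases:* B-spline, critical value, Gaussian process, nonparametric regression, volume of tubes.

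## 1 Introduction

A confidence band for a regression curve is usually made by multiplying the pointwise standard error by a constant, the inflation factor. Much is known about this constant once the estimator has been chosen. Extreme value limits are given by Bickel and Rosenblatt (1973) and Härdle (1989) for kernels, and by Giné and Nickl (2010) and Bull (2013) for wavelets. Spline bands are treated by Zhou, Shen and Wolfe (1998), Krivobokova, Kneib and Claeskens (2010), and Cattaneo, Farrell and Feng (2020).

Wang and Yang (2009) put two bands side by side, in the model
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.$$
With $K$ knot intervals, their constant spline has bias $O(K^{-1})$ and squared inflation factor $2\log K-\log\log K+O(1)$. Their linear spline has bias $O(K^{-2})$ and squared factor $2\log K+O(1)$. The first band pays for $K$ independent confidence intervals, and the second for about $K(\log K)^{1/2}$. The difference might come from the conservative proof, from continuity of the fit, or from its greater accuracy.

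In this paper we ask how small the inflation factor can be for a smoother with bias $O(K^{-p})$. For stable linear smoothers, under the assumptions of Section 2, the number of independent intervals that must be paid for is of the exact order
$$K(\log K)^{(p-1)/(2p+1)}.$$
So accuracy accounts for part of the difference. The rest belongs to the least squares spline itself, and it can be removed without giving up continuity.

This minimization over estimators appears not to have been studied. The lower bounds of Dümbgen (2003) and Genovese and Wasserman (2008) concern the absolute width of a band, rather than its ratio to the standard error. The closest result we know is the inequality of Schechtman and Schmuckenschläger (1995) for convex bodies in John position. It implies that the regressogram has the smallest factor among least squares fits of a given dimension with homoscedastic Gaussian errors. That bound does not use accuracy, and ours is strictly larger for every $p\ge2$.

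Section 2 states the results, and Section 3 describes the geometry behind them. Section 4 explains how to compute the optimal band. Section 5 gives examples and Section 6 discusses limitations. Proofs are in Appendices A, B and C.

## 2 Main results

The design points lie in $[0,1]$ and are treated as fixed. Write $P_n$ for their empirical distribution and $\langle g,h\rangle_n=n^{-1}\sum_i g_ih_i$, with norm $\|\cdot\|_n$. Inside this inner product a function stands for its vector of values, and products are coordinatewise. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]$, and $\|m\|_{(p)}=\|m\|_\infty+\|m^{(p)}\|_\infty$. The Lebesgue measure of $E$ is $|E|$, and $\bar\Phi$ is the standard normal upper tail.

Fix an integer $p\ge1$ and let $K=K_n\to\infty$ be integers. Our assumptions are the following.

**(A1)** The errors $\varepsilon_i$ are i.i.d. $N(0,1)$, and $\sigma$ is known, with $A^{-1}\le\sigma\le A$.

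**(A2)** $A^{-1}|I|\le P_n(I)\le A|I|$ for every interval $I\subset[0,1]$ with $|I|\ge(K\log K)^{-1}$.

For an i.i.d. design with density bounded above and below, Chernoff's inequality gives (A2) with probability tending to one whenever $n/(K\log^2K)\to\infty$.

A linear smoother is a map $Sg(x)=\langle k_x,g\rangle_n$, where $k_x\in\mathbb R^n$ is Borel in $x$. The estimator is $\hat m=SY$. Put
$$h_x=\sigma k_x,\qquad \sigma_n(x)=n^{-1/2}\|h_x\|_n,\qquad v_x=h_x/\|h_x\|_n,\qquad Z(x)=n^{1/2}\langle v_x,\varepsilon\rangle_n,$$
with $v_x=0$ if $h_x=0$. Thus $\sigma_n(x)$ is the standard deviation of $\hat m(x)$, and $Z$ is the standardized noise. The **inflation factor** $c_\alpha(S)$ is the $(1-\alpha)$ quantile of $\sup_x|Z(x)|$.

Let $\mathcal S_p(K,B)$ be the class of smoothers that satisfy:

**(S1)** *Stability:* $\|Sg\|_2\le B\|g\|_n$ for all $g\in\mathbb R^n$.

**(S2)** *Variance:* $\int_0^1\|k_x\|_n^2\,dx\le BK$.

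**(S3)** *Bias:* $\|Sm-m\|_2\le BK^{-p}\|m\|_{(p)}$ for all $m\in C^p[0,1]$.

The weights need not be local, smooth or stationary. Under (A2), Schur's test gives (S1) for any weights of size $O(K)$ that vanish when $|x-X_i|>C/K$. Define
$$M_K=K(\log K)^{(p-1)/(2p+1)},\qquad \Lambda_K=2\log K-\frac{3}{2p+1}\log\log K. \tag{2.1}$$

Throughout, $\alpha,\eta\in(0,1)$ are fixed. The positive constants $c,C$, those in $O(\cdot)$ and $\asymp$, and the meaning of "large $K$" depend only on $p,A,B,\alpha,\eta$.

**Theorem 1** *Assume (A1) and (A2), let $K$ be large, and let $S\in\mathcal S_p(K,B)$. Then*
$$c_\alpha(S)^2\ge\Lambda_K-C. \tag{2.2}$$
*More generally, let $l\ge0$ be a nonrandom Borel function. If for some $m$ the band $\hat m\pm l$ covers $m$ on $[0,1]$ with probability at least $1-\alpha$, then $l(x)^2\ge(\Lambda_K-C)\sigma_n^2(x)$ outside a set of measure at most $\eta$.*

To attain this bound, let $G_H$ be the space of splines of order $p$ (degree $p-1$) on $H$ equal subintervals. Let $\hat m_H=S_HY$ be the least squares fit in $G_H$. Set
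$$J=\lceil K(\log K)^{-1/(2p+1)}\rceil,\qquad M=\lceil M_K\rceil. \tag{2.3}$$
Divide $[0,1]$ into $M$ equal cells $I_1,\dots,I_M$, and let $Q$ replace a function by its Lebesgue average on each cell. For $p\ge2$ define the **two-scale estimator**
$$\hat m^*=S^*Y=\hat m_J+Q(\hat m_K-\hat m_J). \tag{2.4}$$
For $p=1$ put $S^*=S_K$. Write $\sigma_{n,K}$ and $\sigma_n^*$ for the standard deviations of $\hat m_K$ and $\hat m^*$.

**Theorem 2** *Assume (A1) and (A2), and let $K$ be large. There is $B=B(p,A)$ for which the following hold.*

*(a) $S_K\in\mathcal S_p(K,B)$. Its squared factor $c_\alpha(S_K)^2$ is $\Lambda_K+O(1)$ if $p=1$, and $2\log K+O(1)$ if $p\ge2$.*

*(b) $S^*\in\mathcal S_p(K,B)$ and $c_\alpha(S^*)^2=\Lambda_K+O(1)$. Moreover $\sigma_n^*/\sigma_{n,K}\to1$ uniformly, and*
$$\|S^*m-m\|_\infty\le CK^{-p}\|m^{(p)}\|_\infty,\qquad \int_0^1\sigma_n^*\le\Big(1+\frac{C}{\log K}\Big)\int_0^1\sigma_{n,K}.$$

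*(c) There is $S^{**}\in\mathcal S_p(K,B)$, with $k_x$ continuous in $x$ and nowhere zero, such that $c_\alpha(S^{**})^2=\Lambda_K+O(1)$.*

By part (a), the larger factor of the linear spline band is not an artifact of a conservative proof. Part (b) uses the old device of testing only on a grid of cells, as in Hall and Titterington (1988). The new feature is the coarse fit inside each cell, which preserves the bias order with few cells.

**Corollary 1** *Assume (A1) and (A2) with $K=\lceil n^{1/(2p+1)}\rceil$. Consider sequences of linear smoothers that satisfy (S1) with a fixed $B$ and have $\sup_{\|m\|_{(p)}\le1}E\|\hat m-m\|_2^2=O(n^{-2p/(2p+1)})$. The least squared inflation factor among them is*
$$\frac{2\log n-3\log\log n}{2p+1}+O(1).$$

**Corollary 2** *Replace normality in (A1) by independence with $E\varepsilon_i=0$, $E\varepsilon_i^2=1$ and $E\varepsilon_i^4\le A$, and suppose $K\log^3n=o(n^{1/2})$. For large $n$, Theorem 2(a) and (b) remain true. So does (2.2), for smoothers whose weights also satisfy $\sup_{x,i}|(k_x)_i|\le BK$.*

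Continuous fits are commonly calibrated by the tube formula (Naiman 1986, Sun and Loader 1994). Under (A1), if $v_x$ is a continuous, piecewise smooth curve of unit vectors with length $L$ on an interval $I$, then Rice's formula gives
$$P\Big\{\sup_{I}|Z|>u\Big\}\le2\bar\Phi(u)+\pi^{-1}Le^{-u^2/2}. \tag{2.5}$$
The last theorem shows that this calibration misses the gain in Theorem 2(c).

**Theorem 3** *Assume (A1). Let $k_x$ be continuous and nowhere zero, and let $L$ be the length of $v_x$ on $[0,1]$. Let $\mu$ be any nonzero finite measure on $[0,1]$, and $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of the covariance operator of $\hat m$ in $L^2(\mu)$. Then*
$$L\ge\sum_{j\ge2}\arcsin\sqrt{\lambda_j/\lambda_1}. \tag{2.6}$$

*(a) For least squares with weights $\sigma^{-2}(X_i)$ in any identifiable $D$-dimensional space of continuous functions without a common zero, $L\ge(D-1)\pi/2$. Equality can occur for every $D$.*

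*(b) If (A2) holds, $K$ is large and $S\in\mathcal S_p(K,B)$, then $L\ge cK$. Hence the right side of (2.5) is at most $\alpha$ only if $u^2\ge2\log K-C$.*

For smooth curves, $L/\pi$ is the expected number of zeros of $Z$ (Edelman and Kostlan 1995). It has been evaluated for particular systems, for instance by Lubinsky, Pritsker and Xie (2016) for orthogonal polynomials. Part (a) bounds it below by $(D-1)/2$ for all systems.

## 3 Error decomposition

The error splits as
$$\hat m(x)-m(x)=\{Sm(x)-m(x)\}+\sigma_n(x)Z(x).$$
The two terms are usually studied separately. Here we use the fact that a small first term forces the second to oscillate.

Put $\tau=J/K$. By (2.3),
$$\tau^{p+1/2}\asymp(\log K)^{-1/2},\qquad M\asymp K\tau^{1-p}. \tag{3.1}$$
A smoother satisfying (S3) reproduces the first $J$ Fourier frequencies with relative error $O(\tau^p)$. These frequencies make up a component of $v_x$ of length about $\tau^{1/2}$, and that component has to move with $x$. The next proposition makes this precise, with $\rho(x,y)=\min(|x-y|,1-|x-y|)$.

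**Proposition 3.1** *Assume (A1) and (A2), let $K$ be large, and let $S\in\mathcal S_p(K,B)$. There is a Borel set $E_0$ with $|E_0|\ge1-\eta/2$ such that, for $x,y\in E_0$, $\|h_x\|_n^2\asymp K$ and*
$$\|v_x-v_y\|_n\ge c\,\tau^{1/2}\min\{1,J\rho(x,y)\}-C\tau^{p+1/2}. \tag{3.2}$$

Unit vectors farther apart than about $1/u$ give separate chances to exceed the level $u$. The second proposition turns such separation into a probability bound.

**Proposition 3.2** *Assume (A1) and (S1). Let $K$ be large, $\log K\le u^2\le3\log K$ and $1\le N\le K\log K$. Let $E$ be a Borel set with $|E|\ge c_1$, and suppose that for all $x,y\in E$, $\|h_x\|_n^2\ge c_1K$ and*
$$u\|v_x-v_y\|_n\ge c_1\min\{N\rho(x,y),u^{1/2}\}-C_1. \tag{3.3}$$
*Then some set $F\subset E$ of at most $K^2$ points satisfies*
$$P\Big\{\max_FZ\le u\Big\}\le\frac{C}{N\bar\Phi(u)}+\frac{Cu^2}{K^{1/2}},$$
*where $C$ also depends on the positive constants $c_1,C_1$.*

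We cite three further results. The first is standard spline theory (de Boor 2001; DeVore and Lorentz 1993, Chapter 5). The second is from Demko, Moss and Smith (1984). The third is the case $q=4$ of Proposition 2.1 in Chernozhukov, Chetverikov and Kato (2017).

**Theorem 3.1** *The B-splines $b_j$ of $G_H$ are nonnegative and sum to one. Each is supported on at most $p$ adjacent subintervals, at most $p$ are nonzero at any point, and $\|\sum a_jb_j\|_2^2\asymp H^{-1}\sum a_j^2$. Every $m\in C^p$ is within $CH^{-p}\|m^{(p)}\|_\infty$ of $G_H$ in supremum norm. For $p\ge2$, each $b_j$ is $CH$-Lipschitz, and the coefficient of $b_j$ in a linear function is the value of that function at a point of the support of $b_j$.*

**Theorem 3.2** *If $V$ is symmetric with spectrum in $[c,C]$ and $V_{jl}=0$ for $|j-l|\ge p$, then $|(V^{-1})_{jl}|\le C'\gamma^{|j-l|}$, where $C'$ and $\gamma<1$ depend only on $c,C,p$.*

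**Theorem 3.3** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^d$, $d\ge3$, and let $b\ge1$. Suppose that, for all $i$ and $j$, $E\max_j|\xi_{ij}|^4\le2b^4$, $n^{-1}\sum_iE\xi_{ij}^2=1$, and $n^{-1}\sum_iE|\xi_{ij}|^{2+k}\le b^k$ for $k=1,2$. Then the probabilities given to any rectangle by $n^{-1/2}\sum\xi_i$ and by the centered Gaussian vector with the same covariance differ by at most*
$$C\{b^2\log^7(dn)/n\}^{1/6}+C\{b^2\log^3(dn)/n^{1/2}\}^{1/3}.$$

## 4 Implementation

The estimator (2.4) requires two banded least squares problems and the cell averages of a piecewise polynomial. Its curve $v_x^*$ is continuous on each cell. Compute the total length $L^*$ of these $M$ arcs, ignoring the jumps between cells, and solve
$$2M\bar\Phi(u_\alpha)+\pi^{-1}L^*e^{-u_\alpha^2/2}=\alpha. \tag{4.1}$$
Apply (2.5) on each cell. Under (A1), the band $\hat m^*\pm u_\alpha\sigma_n^*$ then covers $S^*m$ with probability at least $1-\alpha$. Appendix B shows that $u_\alpha^2=\Lambda_K+O(1)$ under (A2).

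To cover a fixed $m\in C^p$, take $K$ with $nK^{-(2p+1)}\log K\to0$. By Theorem 2(b), the standardized bias is then $o(1/u_\alpha)$ uniformly. Lowering $u_\alpha$ by this amount multiplies the left side of (4.1) by $1+o(1)$, so the band is asymptotically conservative.

At the rate $K\asymp n^{1/(2p+1)}$ of Corollary 1, the bias can be as large as the standard deviation. There $c_\alpha$ calibrates only the stochastic part of the error.

## 5 Examples

### 5.1 Splines of low order

Table 1 evaluates Theorems 1 and 2.

| $p$ | intervals paid for, $M_K$ | least $c_\alpha^2$ | spline $c_\alpha^2$ |
|---|---|---|---|
| 1 | $K$ | $2\log K-\log\log K$ | $2\log K-\log\log K$ |
| 2 | $K(\log K)^{1/5}$ | $2\log K-\frac35\log\log K$ | $2\log K$ |
| 3 | $K(\log K)^{2/7}$ | $2\log K-\frac37\log\log K$ | $2\log K$ |
| 4 | $K(\log K)^{1/3}$ | $2\log K-\frac13\log\log K$ | $2\log K$ |

Table 1: Squared inflation factors, up to $O(1)$.

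### 5.2 An unstable smoother

Condition (S1) cannot be dropped. Take the vector $w$ and the standard normal variable $\zeta$ of Appendix B.3, and add $\Theta K^{1/2}w$ to all weights of $S_K$. For fixed $\Theta$, conditions (S2) and (S3) still hold with a larger $B$.

The new standardized noise is at most $C\Theta^{-1}\sup|Z|+|\zeta|$ in absolute value, where $Z$ belongs to $S_K$. For large $\Theta$ this violates (2.2). The factor falls only because the same noise has been added to the estimate at every point.

## 6 Conclusions

Among stable linear smoothers on a quasi-uniform design, the bias order determines the second-order term of the best inflation factor. Of the $\log\log K$ that separates the constant and linear spline bands, two fifths is forced by accuracy and three fifths can be removed. Requiring continuity changes only the bounded term.

The result describes a theoretical limit. The relative saving is of order $\log\log K/\log K$, and the two-scale estimator may have a larger bias constant than the spline. We therefore claim no improvement in minimax absolute width or in finite samples. We have not identified the bounded term, and we have not treated estimation of $\sigma$.

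## APPENDIX A: PROOF OF THEOREM 1

### A.1 Preliminaries

For nonzero vectors $a,b$ in a Euclidean space, with directions $\hat a,\hat b$, we use
$$|\hat a-\hat b|\le2|a-b|/|b|,\qquad |a-b|^2\ge|a||b||\hat a-\hat b|^2. \tag{A.1}$$
For $1\le H\le K$ let
$$\psi_H(x)=\sqrt2\,(\cos2\pi jx,\ \sin2\pi jx)_{j=1}^H\in\mathbb R^{2H},\qquad \Gamma_Hg=\langle g,\psi_H/\sigma\rangle_n.$$
Then $|\psi_H(x)|^2=2H$ and $\Gamma_Hh_x=S\psi_H(x)$.

**Lemma A.1** *Under (A1) and (A2), $|\Gamma_Hg|\le C\|g\|_n$ and $|\psi_H(x)-\psi_H(y)|\ge cH^{1/2}\min\{1,H\rho(x,y)\}$.*

**Proof.** Let $f=a^T\psi_H$, so that $\|f\|_2=|a|$ and $\|f'\|_2\le2\pi K|a|$. On an interval $I$ of length $1/K$,
$$\sup_If^2\le2K\int_If^2+2K^{-1}\int_If'^2.$$
Multiply by $P_n(I)\le A/K$ and sum over a partition of $[0,1]$. This gives $\|f\|_n\le C|a|$, which bounds the adjoint of $\Gamma_H$.

With $t=\rho(x,y)\le1/2$ we have $|\psi_H(x)-\psi_H(y)|^2=8\sum_{j\le H}\sin^2\pi jt$. If $Ht\le1$, then $jt\le3/4$ for $j\le\lceil H/2\rceil$, and these terms contribute at least $cH^3t^2$. If $Ht>1$, then $|\sum_{j\le H}\cos2\pi jt|\le1/\sin\pi t<H/2$, so $\sum_{j\le H}\sin^2\pi jt\ge H/4$. □

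### A.2 Proof of Theorem 1

**Proof of Proposition 3.1.** Applying (S3) to each coordinate of $\psi_H$ gives
$$\int_0^1|\Gamma_Hh_x-\psi_H(x)|^2dx\le CH(H/K)^{2p}.$$
Let $J_1=\lceil\gamma K\rceil$ with $0<\gamma\le1/2$. By Markov's inequality and (S2), there is a set $E_0$ with $|E_0|\ge1-\eta/2$ on which
$$\|h_x\|_n^2\le C_0K,\qquad |\Gamma_Hh_x-\psi_H(x)|\le C_0(H/K)^p|\psi_H(x)|\quad\text{for }H=J,J_1. \tag{A.2}$$
The constant $C_0$ does not depend on $\gamma$, so we may choose $\gamma$ with $C_0(2\gamma)^p\le1/2$.

For large $K$ we have $J\le J_1\le2\gamma K$. Hence $|\Gamma_Hh_x|^2\ge H/2$ on $E_0$ for both values of $H$. Taking $H=J_1$ and using Lemma A.1 gives $\|h_x\|_n^2\ge cK$.

Now let $a=\Gamma_Jv_x$ and $b=\Gamma_Jv_y$, with $x,y\in E_0$. Both have length at least $c\tau^{1/2}$. By (A.1) and (A.2), their directions are within $2C_0\tau^p$ of the directions of $\psi_J(x)$ and $\psi_J(y)$. Lemma A.1 and (A.1) therefore give
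$$C\|v_x-v_y\|_n\ge|a-b|\ge c\tau^{1/2}|\hat a-\hat b|\ge c\tau^{1/2}\min\{1,J\rho(x,y)\}-C\tau^{p+1/2}.\qquad\square$$

**Proof of Proposition 3.2.** We use the second moment method for sojourns above a level; see Berman (1992). The correlation of $Z(x)$ and $Z(y)$ is $r(x,y)=S(\sigma v_x)(y)/\|h_y\|_n$. By (S1),
$$\int_Er(x,y)^2dy\le C/K,\qquad x\in E. \tag{A.3}$$

Let $q(r)$ be the probability that two standard normal variables with correlation $r$ both exceed $u$. Then $q(0)=\bar\Phi(u)^2$ and
$$q'(r)=(2\pi)^{-1}(1-r^2)^{-1/2}e^{-u^2/(1+r)}.$$
Since $q$ is increasing and $e^{-u^2}\le Cu^2\bar\Phi(u)^2$,
$$\{q(r)-q(0)\}_+\le C|r|u^2\bar\Phi(u)^2\qquad\text{for }r\le u^{-2}. \tag{A.4}$$

For $r=r(x,y)>u^{-2}$, consider the sum of the two variables. Because $e^{t^2/2}\bar\Phi(t)$ decreases,
$$q(r)\le\bar\Phi\big(u\sqrt{2/(1+r)}\big)\le\bar\Phi(u)\exp\{-u^2\|v_x-v_y\|_n^2/8\}.$$
By (3.3) and the inequality $t^2/8\ge t-2$, this is at most
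$$C\bar\Phi(u)\{e^{-c_1N\rho(x,y)}+e^{-c_1\sqrt u}\}.$$
By (A.3), the set of such $y\in E$ has measure at most $Cu^4/K$. The integral of $q(r(x,y))$ over that set is therefore at most
$$C\bar\Phi(u)\{N^{-1}+K^{-1}u^4e^{-c_1\sqrt u}\}\le C\bar\Phi(u)/N, \tag{A.5}$$
where we used $N\le Ku^2$.

Draw $K^2$ points independently and uniformly from $E$, independently of the errors. Let $W$ be the fraction of them at which $Z>u$, so that $EW=\bar\Phi(u)$. By (A.3)–(A.5) and the Cauchy–Schwarz inequality,
$$\operatorname{var}W\le\frac{\bar\Phi(u)}{K^2}+\frac1{|E|^2}\iint_{E^2}\{q(r)-q(0)\}_+\le\frac{C\bar\Phi(u)}N+\frac{Cu^2\bar\Phi(u)^2}{K^{1/2}}.$$
Chebyshev's inequality gives the stated bound for $P(W=0)$. By Fubini's theorem, some fixed choice of the points satisfies it too. □

**Proof of Theorem 1.** First, bias cannot improve coverage. For a function $b$, consider the closed convex set
$$\mathcal C_b=\{e\in\mathbb R^n:|\langle h_x,e\rangle_n+b(x)|\le l(x)\text{ for all }x\}.$$
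We have $\mathcal C_{-b}=-\mathcal C_b$ and $\frac12\mathcal C_b+\frac12\mathcal C_{-b}\subset\mathcal C_0$. Gaussian measure is symmetric and log-concave, so $P(\varepsilon\in\mathcal C_0)\ge P(\varepsilon\in\mathcal C_b)$. Taking $b=Sm-m$ gives $P(\varepsilon\in\mathcal C_0)\ge1-\alpha$.

Let $u^2=\Lambda_K-C_2$, and suppose that $E_1=\{x:l(x)<u\sigma_n(x)\}$ has measure greater than $\eta$. Then $E=E_0\cap E_1$ has measure at least $\eta/2$. By (3.1),
$$u\tau^{p+1/2}\asymp1,\qquad u\tau^{1/2}J\asymp M,\qquad u\tau^{1/2}\asymp u^{2p/(2p+1)}\ge u^{1/2}.$$
Thus (3.2) implies (3.3) with $N=M$, with constants independent of $C_2$ once $K$ is large. By (2.1), $M\bar\Phi(u)\ge ce^{C_2/2}$. Proposition 3.2 now yields
$$1-\alpha\le P\Big\{\max_FZ\le u\Big\}\le Ce^{-C_2/2}+o(1).$$
This is false for a sufficiently large $C_2$, which proves the general assertion.

For (2.2), take $m=0$, $l=c_\alpha(S)\sigma_n$ and $\eta=1/2$. The conclusion follows because $\sigma_n>0$ on $E_0$ and $|E_0|\ge3/4$. □

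## APPENDIX B: PROOF OF THEOREM 2

### B.1 Preliminaries

Write $k_x^H$ for the weights of $S_H$.

**Lemma B.1** *Assume (A2), and let $K$ be large and $H\le K$.*

*(i) $\|g\|_n\asymp\|g\|_2$ on $G_H$, and $S_H$ satisfies (S1).*

*(ii) $k_x^H$ is the vector of values of an element of $G_H$, with $\|k_x^H\|_n^2\asymp H$ and $\max_i|(k_x^H)_i|\le CH$.*

*(iii) $\|S_Hm-m\|_\infty\le CH^{-p}\|m^{(p)}\|_\infty$.*

*(iv) If $p\ge2$, then $\|k_x^H-k_y^H\|_n\le CH^{3/2}|x-y|$, and $S_Hm-m$ is Lipschitz with constant $CH^{1-p}\|m^{(p)}\|_\infty$.*

**Proof.** Cut a knot interval $I$ into $\lfloor\log K\rfloor$ equal pieces. Assumption (A2) applies to each piece. Since $g$ is a polynomial of fixed degree on $I$, the oscillation of $g^2$ on a piece is at most $CH(\log K)^{-1}\int_Ig^2$. Comparing upper and lower sums gives $\|g\|_n\asymp\|g\|_2$. As $S_H$ is an orthogonal projection for $\|\cdot\|_n$, (S1) follows.

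Let $\beta(x)=H^{1/2}(b_j(x))_j$, and let $V$ be its empirical Gram matrix. By (i) and Theorem 3.1, $V$ satisfies the hypotheses of Theorem 3.2, and $|\beta(x)|^2\asymp H$. The formula
$$(k_x^H)_i=\beta(x)^TV^{-1}\beta(X_i)$$
gives (ii) and the first claim in (iv).

Since $\langle b_l,1\rangle_n\le C/H$ and the absolute row sums of $V^{-1}$ are bounded, the same formula gives $\|S_Hg\|_\infty\le C\|g\|_\infty$. Part (iii) follows because $S_H$ reproduces $G_H$.

Finally, on a knot interval let $T$ be a Taylor polynomial of $m$ of degree $p-1$. The polynomial $S_Hm-T$ is bounded there by $CH^{-p}\|m^{(p)}\|_\infty$. Its derivative is therefore bounded by $CH^{1-p}\|m^{(p)}\|_\infty$, as is $(T-m)'$. Continuity at the knots completes (iv). □

### B.2 Proof of Theorem 2(a) and (b)

**Part (a).** Membership in the class follows from Lemma B.1. For $p=1$, $\sup|Z|$ is the maximum of $K$ independent absolute standard normal variables, which gives the claim.

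Let $p\ge2$. By Lemma B.1 and (A.1), the curve $v_x$ has length at most $CK$. Hence (2.5) gives $c_\alpha^2\le2\log K+C$.

For the lower bound fix $x\ne y$, and expand the linear function $z\mapsto(z-x)\min(K,|x-y|^{-1})$ in B-splines. Keep only the terms whose B-spline is nonzero at $x$ or $y$, and call their sum $g$. There are at most $2p$ of them, with coefficients bounded by $p+1$. Thus
$$g(x)=0,\qquad |g(y)|=\min(1,K|x-y|),\qquad \|g\|_n\le CK^{-1/2}.$$
Since $S_Kg=g$, we have $\langle v_y-v_x,g/\sigma\rangle_n=g(y)/\|h_y\|_n$. Therefore $\|v_x-v_y\|_n\ge c\min(1,K|x-y|)$.

Apply Proposition 3.2 with $E=[0,1]$, $u^2=2\log K-C_2$ and $N=Ku$. Then $N\bar\Phi(u)\ge ce^{C_2/2}$, so $c_\alpha>u$ for a sufficiently large $C_2$.

**Part (b).** For $p=1$ everything follows from (a) and Lemma B.1, so let $p\ge2$. Write $S^*=QS_K+(\mathrm{Id}-Q)S_J$. Since $Q$ is an orthogonal projection in $L^2$, (S1) holds. Next,
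$$S^*m-m=Q(S_Km-m)+(\mathrm{Id}-Q)(S_Jm-m).$$
By Lemma B.1 and (3.1), its supremum norm is at most
$$C(K^{-p}+M^{-1}J^{1-p})\|m^{(p)}\|_\infty\le CK^{-p}\|m^{(p)}\|_\infty.$$

For $x\in I_i$ the weights are $k_x^*=a_i+e_x$, where
$$a_i=M\int_{I_i}k_y^K\,dy,\qquad e_x=k_x^J-M\int_{I_i}k_y^J\,dy.$$
Again by Lemma B.1 and (3.1),
$$\|a_i-k_x^K\|_n\le CK^{3/2}/M=o(K^{1/2}),\qquad \|e_x\|_n\le CJ^{3/2}/M\le C(K/\log K)^{1/2}.$$
Hence $\|k_x^*\|_n^2\asymp K$, which gives (S2), and $\sigma_n^*/\sigma_{n,K}\to1$ uniformly.

Since $e_x$ averages to zero on $I_i$, two applications of Jensen's inequality give
$$M\int_{I_i}\|\sigma k_x^*\|_n\,dx\le\Big(\|\sigma a_i\|_n^2+\frac{CK}{\log K}\Big)^{1/2}\le\Big(1+\frac C{\log K}\Big)M\int_{I_i}\|\sigma k_x^K\|_n\,dx.$$
Summing over the cells proves the bound on $\int\sigma_n^*$.

Within a cell only the coarse fit varies. By (A.1), the speed of $v_x^*$ there is at most $CJ^{3/2}K^{-1/2}$, so
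$$L^*\le CJ^{3/2}K^{-1/2}\le CM(\log K)^{-1/2}.$$
At $u^2=\Lambda_K+C_2$, the left side of (4.1) is thus at most
$$CM(\log K)^{-1/2}e^{-u^2/2}\le Ce^{-C_2/2}.$$
Consequently $c_\alpha(S^*)^2\le u_\alpha^2\le\Lambda_K+C$. The same calculation applies for $p=1$, with $L^*=0$. Theorem 1 supplies the matching lower bound. □

### B.3 Proof of Theorem 2(c)

We bridge the jumps while adding one common Gaussian variable. That a common component lowers a standardized maximum is familiar from Mittal and Ylvisaker (1975).

The interval $I=(0,1/K)$ contains no knot of $G_K$ or $G_J$. By (A2), it contains more than $2p$ design points for large $K$. So there is $w\in\mathbb R^n$, supported on these points, such that $\|\sigma w\|_n=1$ and
$$\langle w,g\rangle_n=\langle\sigma^2w,g\rangle_n=0\qquad\text{for all polynomials }g\text{ of degree less than }p.$$
By Lemma B.1(ii), $\sigma w$ is orthogonal to every $\sigma k_x^K$ and every $\sigma k_x^*$. Taylor's theorem and the Cauchy–Schwarz inequality give
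$$|\langle w,m\rangle_n|\le CK^{-p-1/2}\|m^{(p)}\|_\infty. \tag{B.1}$$
The variable $\zeta=n^{1/2}\langle\sigma w,\varepsilon\rangle_n$ is standard normal.

Put $\delta=(4K^pM)^{-1}$. Let $U_1$ and $U_2$ be the sets of points within $\delta$ and $2\delta$, respectively, of an interior cell boundary. Obtain $k_x^\circ$ from $k_x^*$ by linear interpolation across each component of $U_1$. For a constant $\Theta$ chosen below, take a continuous function $\theta$ with values in $[0,\Theta K^{1/2}]$, equal to $\Theta K^{1/2}$ on $U_1$ and to zero off $U_2$. Define
$$k_x^{**}=k_x^\circ+\theta(x)w.$$

These weights are continuous, and orthogonality gives $\|k_x^{**}\|_n^2\asymp K$. This proves (S2). They agree with $k_x^*$ off $U_2$, and $|U_2|\le1/K$, so (S1) holds. Interpolation adds at most $2\delta\|m'\|_\infty\le CK^{-p}\|m\|_{(p)}$ to the bias. Together with (B.1), this proves (S3).

Let $T=\sup|Z^*|$. Off $U_1$, $Z^{**}(x)$ is a combination of $Z^*(x)$ and $\zeta$ whose squared coefficients sum to one. Hence $Z^{**}(x)^2\le T^2+\zeta^2$ there.

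On $U_1$ we have $\|\sigma k_x^{**}\|_n\ge\Theta K^{1/2}$. So $|Z^{**}(x)|\le C_3T/\Theta+|\zeta|$, with $C_3$ independent of $\Theta$. Taking $\Theta=2C_3$ gives
$$\sup_xZ^{**}(x)^2\le T^2+2\zeta^2.$$
A union bound yields $c_\alpha(S^{**})^2\le c_{\alpha/2}(S^*)^2+C$. Part (b) and Theorem 1 finish the proof. □

### B.4 Proof of the corollaries

**Proof of Corollary 1.** The risk is $\|Sm-m\|_2^2+n^{-1}\int\|h_x\|_n^2\,dx$. For the stated $K$, the risk bound is therefore equivalent to (S2) and (S3) with some fixed $B$. Apply Theorems 1 and 2(b). □

**Proof of Corollary 2.** Only the claims about $c_\alpha$ depend on the error law. Let $F$ be a set of at most $n^3$ points on which $\max_i|(v_x)_i|\le CK^{1/2}$. Apply Theorem 3.3 to $\xi_i=((v_x)_i\varepsilon_i)_{x\in F}$ with $b=CK^{1/2}$, repeating points if necessary. Rectangle probabilities of $(Z(x))_{x\in F}$ then differ from their Gaussian values by $o(1)$.

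The lower bounds were proved on sets $F$ of at most $K^2$ points, on which $\|h_x\|_n^2\ge cK$. With weights bounded by $CK$, these sets qualify, and the lower bounds carry over.

For $S_K$ and $S^*$, Lemma B.1 and Appendix B.2 show that the coordinate bound holds everywhere, and that $v_x$ is $CK$-Lipschitz on each cell. Put $n^2$ equally spaced points in each cell to form $F$. Then
$$\sup|Z|\le\max_F|Z|+Cn^{-1/2}\|\varepsilon\|_n,$$
and the last term is $O_P(n^{-1/2})$. If $u$ is the Gaussian factor at level $\alpha/2$, it follows that $c_\alpha\le u+1/u$ for large $n$. Finally, $(u+1/u)^2\le u^2+3$. □

## APPENDIX C: PROOF OF THEOREM 3

### C.1 Preliminaries

**Lemma C.1** *Let $v_1,\dots,v_q$ be unit vectors in $\mathbb R^n$, $n\ge2$, and let $w_i\ge0$. Suppose that $\sum_iw_iv_iv_i^T$ has eigenvalues $1\ge\nu_1\ge\dots\ge\nu_n$. Then*
$$\sum_{i<q}\arccos(v_i^Tv_{i+1})\ge\sum_{j\ge2}\arcsin\sqrt{\nu_j}.$$

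**Proof.** For a symmetric matrix $T$ with spectrum in $(0,1)$ and a unit vector $v$, let $T_v$ be the compression of $T$ to $v^\perp$. Put
$$\Psi(T,v)=\operatorname{tr}\arcsin T_v^{1/2}.$$
We first show that $\Psi(T,\cdot)$ is 1-Lipschitz in spherical distance.

Take an orthonormal basis $e_1,\dots,e_n$ and the great circle $v(t)=e_1\cos t+e_2\sin t$. Let $U(t)$ have columns $v'(t),e_3,\dots,e_n$, and set $W=U^TTU$ and $b=U^TTv$. If $f$ is the first coordinate vector of $\mathbb R^{n-1}$, then $U'=-vf^T$ and $W'=-(fb^T+bf^T)$. The derivative of $\arcsin\sqrt s$ is $\frac12(s-s^2)^{-1/2}$, so
$$\frac d{dt}\Psi(T,v(t))=-f^T(W-W^2)^{-1/2}b.$$
Since $UU^T=\mathrm{Id}-vv^T$,
$$W-W^2-bb^T=U^T(T-T^2)U\ge0.$$
Hence $|(W-W^2)^{-1/2}b|\le1$, which proves the Lipschitz bound.

For $0<\epsilon<1/2$ define
$$T_i=\epsilon\,\mathrm{Id}+(1-2\epsilon)\sum_{l\le i}w_lv_lv_l^T.$$
Adding a multiple of $v_iv_i^T$ does not change the compression to $v_i^\perp$, so $\Psi(T_i,v_i)=\Psi(T_{i-1},v_i)$. Therefore
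$$\Psi(T_q,v_q)-\Psi(T_0,v_1)=\sum_{i<q}\{\Psi(T_i,v_{i+1})-\Psi(T_i,v_i)\}\le\sum_{i<q}\arccos(v_i^Tv_{i+1}).$$
Here $\Psi(T_0,v_1)=(n-1)\arcsin\sqrt\epsilon$. By Cauchy interlacing,
$$\Psi(T_q,v_q)\ge\sum_{j\ge2}\arcsin\sqrt{\epsilon+(1-2\epsilon)\nu_j}.$$
Let $\epsilon\to0$. □

### C.2 Proof of Theorem 3

The case $n=1$ is trivial. On $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$ consider the operator $R=\int h_x\otimes h_x\,d\mu(x)$. Its nonzero eigenvalues are the nonzero numbers $n\lambda_j$.

The set $\{v_x\otimes v_x\}$ is compact. By Carathéodory's theorem, $R/\|R\|$ is a nonnegative combination of its elements at finitely many points $x_1<\dots<x_q$. The length $L$ is at least the sum of the spherical distances between consecutive $v_{x_i}$. Lemma C.1 now gives (2.6).

For (a), take $d\mu=\sigma^{-2}dP_n$ and a $\mu$-orthonormal basis $\phi$ of the model. The covariance of the fit is $n^{-1}\phi(x)^T\phi(y)$, which has $D$ equal nonzero eigenvalues. So (2.6) gives $L\ge(D-1)\pi/2$.

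Equality is trivial for $D=1$. For $D\ge2$, take linear interpolation through $D$ design points that include $0$ and $1$. Its curve consists of $D-1$ quarter circles.

For (b), let $\mu$ be Lebesgue measure. Then $\|R\|\le C$ by (S1), and $\operatorname{tr}R=\int\|h_x\|_n^2\,dx\ge cK$ by Proposition 3.1. Since $\arcsin\sqrt s\ge s$, we obtain $L\ge\operatorname{tr}R/\|R\|-1\ge cK$ for large $K$. The last assertion follows from $\pi^{-1}Le^{-u^2/2}\le\alpha$. □
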